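\documentclass[11pt,oneside]{article}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nL}[1]{\|#1\|_{L}}
\newcommand{\nD}[1]{\|#1\|_{L,*}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Every Block at Its Own Optimal Rate:\\ Randomized Block Coordinate Methods in the H\"older Smooth Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maia and Gutman proved that randomized block coordinate descent reduces the expected suboptimality gap of a convex, block H\"older smooth function at the rate $O(k^{-\gamma})$, where $\gamma$ is the H\"older exponent. We add a nonlinear extrapolation to their step and obtain the bound $O\big(\sum_i L_iR_i^{1+\gamma}(p_ik)^{-(1+3\gamma)/2}\big)$. Here $L_i$, $p_i$ and $R_i$ are the H\"older constant, the sampling probability and the initial distance to a minimizer in block $i$. Each term is the optimal error for that block minimized in isolation. The method is not given the $R_i$, a horizon or a target accuracy, yet a lower bound shows that its guarantee is sharp for every choice of the $R_i$. With $m$ blocks, it is smaller than the best possible guarantee in terms of Euclidean distance by a factor of order up to $m^{(1-\gamma)/2}$. The theorem allows each block its own exponent or modulus of continuity. We deduce the optimal rate $O\big(k^{-(1+3\gamma)/(1-\gamma)}\big)$ for strongly convex functions, optimal gradient norm rates for convex functions, and an improved gradient norm rate for mildly non-convex functions.
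\end{abstract}

\section{Introduction}

This article determines how quickly randomized block coordinate methods can solve
\[
f^*:=\min_{x\in\bbR^d}f(x)
\]
when the block gradients of $f$ are only H\"older continuous. Let $P_1,\dots,P_m$ be the orthogonal projections onto mutually orthogonal subspaces that span $\bbR^d$, and write $x_i:=P_ix$ and $\nabla_if:=P_i\nabla f$. We call a continuously differentiable $f$ \emph{block H\"older smooth}, with exponent $\gamma\in(0,1]$ and constants $L_i>0$, if
\begin{equation}\label{eq:holder}
\|\nabla_if(x+u_i)-\nabla_if(x)\|\le L_i\|u_i\|^\gamma\quad\text{for all }x,u\in\bbR^d\text{ and }1\le i\le m.
\end{equation}

Randomized Block Coordinate Descent (RBCD) draws block $i$ with probability $p_i$ and steps along $-\nabla_if$. Nesterov \cite{Nesterov12} analyzed it for $\gamma=1$. Following work on the cyclic method \cite{Gutman22}, Maia and Gutman \cite{MG} treated every $\gamma\in(0,1]$, under hypotheses that imply \eqref{eq:holder}; see also \cite[Chapter 4]{Maia26}. Their rates are $O(k^{-\gamma/(1+\gamma)})$ for the gradient norm of a general objective, $O(k^{-\gamma})$ for the gap of a convex one, and $O(k^{-2\gamma/(1-\gamma)})$ for the gap of a strongly convex one.

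For convex objectives and full gradients, the optimal rate $O(k^{-(1+3\gamma)/2})$ is classical \cite{NN85,Nesterov15}, and Zoll and Grimmer \cite{ZG} recently sharpened its constants. Accelerated coordinate methods are known for $\gamma=1$ \cite{Nesterov12,AQRY,NS17} and for $(H_0,H_1)$-smooth functions \cite{Lobanov}. Thus the exponent $(1+3\gamma)/2$ is the one to expect. The usual way to reach it is to replace H\"older smoothness by an inexact quadratic upper bound \cite{DGN,Nesterov15}, which selects a length scale. With many blocks this is a real restriction: the right scale for block $i$ depends on the unknown distance $R_i=\|x^0_i-x^*_i\|$, and these distances can be very different from one another.

Our main result, Theorem \ref{thm:convex}, needs no such scales. For convex $f$ and $k\ge1/\min_ip_i$, it gives
\begin{equation}\label{eq:main-intro}
\bbE[f(x^k)]-f^*\le C_\gamma\sum_{i=1}^m\frac{L_iR_i^{1+\gamma}}{(p_ik)^{(1+3\gamma)/2}}.
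\end{equation}
This is the error we would get if $f$ were separable and block $i$ received $p_ik$ steps of an optimal method tuned to $R_i$. In other words, the coupling between the blocks and our ignorance of the $R_i$ together cost only a constant factor. For $\gamma=1$, bounds of this form are those of \cite{AQRY,NS17}. We know of none for $\gamma<1$.

The rest of the article has four sections, followed by a technical appendix.
\begin{itemize}
\item \textit{Section} \ref{sec:algorithm}: We fix notation, extend \eqref{eq:holder} to block-dependent moduli of continuity, and present the method with two supporting lemmata.
\item \textit{Section} \ref{sec:general}: We prove the potential inequality behind all of our rates. For non-convex objectives with lower curvature $\rho$, we improve the uniform sampling bound of \cite{MG} by the factor $\min\{1,\sqrt{m/k}+\rho^{1/(1+3\gamma)}\}$ (Theorem \ref{thm:general}).
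\item \textit{Section} \ref{sec:convex}: We prove \eqref{eq:main-intro} (Theorem \ref{thm:convex}) and a gradient norm counterpart (Corollary \ref{cor:gradient}). We then show that both are optimal (Theorem \ref{thm:lower}).
\item \textit{Section} \ref{sec:strong}: For strongly convex objectives we obtain the rate $O(k^{-(1+3\gamma)/(1-\gamma)})$ (Theorem \ref{thm:strong}) and a matching lower bound (Corollary \ref{cor:strong-lower}).
\end{itemize}

\section{Notation and Step-size Selection for Extrapolated RBCD}\label{sec:algorithm}

This section sets up our method and the two facts on which its analysis rests, Lemmata \ref{lem:expansion} and \ref{lem:descent}. Throughout, $\|\cdot\|$ is the Euclidean norm, subscripts on vectors denote blocks, and
\[
q:=1+\gamma,\qquad \nu:=\frac{1+\gamma}{\gamma}\ge2,\qquad \kappa:=\frac{1+3\gamma}{2}.
\]
We write $D_f(u,y):=f(u)-f(y)-\ip{\nabla f(y)}{u-y}$ and $\Delta:=f(x^0)-f^*$. The symbols $C_\gamma$ and $c_\gamma$ denote positive constants that depend only on $\gamma$ and may change from line to line.

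It takes no extra work to let each block have its own regularity. A \emph{$\gamma$-modulus} is a continuous function $\omega:[0,\infty)\to[0,\infty)$ that is positive and continuously differentiable on $(0,\infty)$, where it satisfies
\[
\gamma\,\omega(t)\le t\,\omega'(t)\le\omega(t).
\]
Then $\omega(t)/t^\gamma$ is nondecreasing, $\omega(t)/t$ is nonincreasing, and $\omega$ is an increasing bijection of $[0,\infty)$. Any positive combination of powers with exponents in $[\gamma,1]$ is an example. Our standing assumption is that $f$ is continuously differentiable and that, for known $\gamma$-moduli $\omega_i$,
\begin{equation}\label{eq:modulus}
\|\nabla_if(x+u_i)-\nabla_if(x)\|\le\omega_i(\|u_i\|)\quad\text{for all }x,u\in\bbR^d\text{ and }1\le i\le m.
\end{equation}
The \emph{H\"older case} \eqref{eq:holder} is $\omega_i(t)=L_it^\gamma$. Define
\[
\phi_i(t):=\int_0^t\omega_i,\qquad \phi_i^*(t):=\int_0^t\omega_i^{-1},\qquad G_i(g):=\omega_i^{-1}(\|g\|)\frac{g}{\|g\|},\qquad G_i(0):=0.
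\]
The map $G_i$ is the gradient of $g\mapsto\phi_i^*(\|g\|)$. Young's inequality states that $rt\le\phi_i(r)+\phi_i^*(t)$, with equality when $t=\omega_i(r)$. In the H\"older case,
\[
\phi_i(t)=\frac{L_it^q}{q},\qquad\phi_i^*(t)=\frac{t^\nu}{\nu L_i^{\nu-1}},\qquad G_i(g)=\frac{\|g\|^{\nu-2}}{L_i^{\nu-1}}\,g,
\]
and $x\mapsto x-G_i(\nabla_if(x))$ is exactly the RBCD step of \cite{MG}.

The map $G_i$ need not be globally Lipschitz. The next lemma is our substitute. Its second part resembles the pointwise estimates used to prove Rosenthal's moment inequality.

\begin{lemma}[Dual Expansion]\label{lem:expansion}
The following hold for each $i$.
\begin{enumerate}
\item If $c\ge1$ and $t\ge0$, then $c^2\phi_i^*(t)\le\phi_i^*(ct)\le c^\nu\phi_i^*(t)$.
\item For all vectors $s,h$ and all $\tau\ge1$,
\[
\phi_i^*(\|s+h\|)\le\Big(1+\frac1{2\tau}\Big)\phi_i^*(\|s\|)+\ip{G_i(s)}{h}+\frac1{2\tau}\phi_i^*\big(2\nu\sqrt\tau\,\|h\|\big).
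\]
\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix \ref{app:expansion}.

Given positive probabilities $p_1,\dots,p_m$, set $A_k:=k^3$ for $k\ge0$ and, for $k\ge1$,
\[
a_k:=A_k-A_{k-1}\le3k^2,\quad \tau_{k,i}:=\max\{1,p_ik\},\quad b_{k,i}:=2A_k\tau_{k,i},\quad \lambda_{k,i}:=\frac{p_i}{6\nu k^2\sqrt{\tau_{k,i}}}.
\]

\begin{algorithm}[H]
\caption{Extrapolated RBCD}\label{alg:main}
\KwData{$x^0\in\bbR^d$, probabilities $p_i>0$, $\gamma$-moduli $\omega_i$}
Set $s^0:=0$\;
\For{$k=1,2,\dots$}{
$z^k:=x^0-\sum_{i=1}^m b_{k,i}\lambda_{k,i}\,G_i(\lambda_{k,i}s^{k-1}_i)$ and $y^k:=(A_{k-1}x^{k-1}+a_kz^k)/A_k$\;
Draw $i\sim(p_1,\dots,p_m)$ independently of the past\;
$x^k:=y^k-G_i(\nabla_if(y^k))$ and $s^k:=s^{k-1}+(a_k/p_i)\nabla_if(y^k)$\;
}
\end{algorithm}

We measure cost in block gradients. An iteration uses one, along with a few vector operations. The coupling of a descent step with a dual sequence follows \cite{AQRY,NS17}, and $z^k$ is a dual averaging step \cite{Nesterov09}. What differs is the regularizer: in block $i$ it is a rescaled copy of $\phi_i$, which in general is not strongly convex. Dual potentials that require no radius are familiar from online learning \cite{MO14}. For full gradient methods in $\ell_p$ geometries, a relaxed expansion of a dual potential appears in \cite{LZH}, and a subquadratic regularizer in \cite{Loginov}.

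In the H\"older case, the following lemma is \cite[Lemma 1]{Gutman22}.

\begin{lemma}[Block Descent]\label{lem:descent}
Under \eqref{eq:modulus}, $f\big(x-G_i(\nabla_if(x))\big)\le f(x)-\phi_i^*(\|\nabla_if(x)\|)$ for all $x$ and $i$.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:modulus} gives $f(x+u_i)\le f(x)+\ip{\nabla_if(x)}{u_i}+\phi_i(\|u_i\|)$. Take $u_i=-G_i(\nabla_if(x))$ and use the equality case of Young's inequality.
\end{proof}

\section{Convergence Analysis: General Objectives}\label{sec:general}

We first prove a Potential Decrease Lemma (Lemma \ref{lem:potential}), which needs no convexity and drives every later result. We then use it to bound the gradient norm of non-convex objectives (Theorem \ref{thm:general}). Define
\begin{equation}\label{eq:E}
\cE_k(v):=\frac1{A_k}\sum_{i=1}^m b_{k,i}\,\phi_i\Big(\frac{\|v_i\|}{b_{k,i}\lambda_{k,i}}\Big)=\sum_{i=1}^m2\tau_{k,i}\,\phi_i\Big(\frac{3\nu\|v_i\|}{p_ik\sqrt{\tau_{k,i}}}\Big)
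\end{equation}
and the dual potential
\[
\Psi_k(s):=\sum_{i=1}^mb_{k,i}\,\phi_i^*(\lambda_{k,i}\|s_i\|)\quad(k\ge1),\qquad\Psi_0:=0.
\]

\begin{lemma}[Potential Decrease]\label{lem:potential}
If $f$ satisfies \eqref{eq:modulus}, then for every $u\in\bbR^d$ and $k\ge1$ Algorithm \ref{alg:main} satisfies
\[
\bbE[f(x^k)]-f(u)\le\cE_k(u-x^0)-\frac1{A_k}\sum_{j=1}^k\bbE[Q_j],
\]
where $Q_j:=A_{j-1}D_f(x^{j-1},y^j)+a_jD_f(u,y^j)+\frac1{2j}\Psi_j(s^{j-1})$.
\end{lemma}

\begin{proof}
Let $\bbE_j$ denote expectation over the $j$-th draw given the earlier ones, and put $g:=\nabla f(y^j)$. By Lemma \ref{lem:descent},
\begin{equation}\label{eq:p1}
A_j\bbE_j[f(x^j)]\le A_jf(y^j)-A_j\sum_ip_i\phi_i^*(\|g_i\|).
\end{equation}
If block $i$ is drawn, only the $i$-th term of $\Psi_j$ changes. Apply Lemma \ref{lem:expansion}(2) with $s=\lambda_{j,i}s_i^{j-1}$, $h=\lambda_{j,i}a_jg_i/p_i$ and $\tau=\tau_{j,i}$. The parameters were chosen so that
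\[
2\nu\sqrt{\tau_{j,i}}\,\|h\|\le\|g_i\|,\qquad \frac{b_{j,i}}{2\tau_{j,i}}=A_j,\qquad\frac{p_i}{2\tau_{j,i}}\le\frac1{2j}.
\]
Averaging over $i$ therefore gives
\begin{equation}\label{eq:p2}
\bbE_j[\Psi_j(s^j)]\le\Big(1+\frac1{2j}\Big)\Psi_j(s^{j-1})+a_j\ip{g}{x^0-z^j}+A_j\sum_ip_i\phi_i^*(\|g_i\|).
\end{equation}
Next, $\lambda_{j,i}$ decreases in $j$ and $b_{j,i}\lambda_{j,i}^2=p_i^2/(18\nu^2j)$. By Lemma \ref{lem:expansion}(1), $\Psi_{j-1}\ge\frac{j}{j-1}\Psi_j$ for $j\ge2$. Since $s^0=0$, we have for all $j\ge1$ that
\begin{equation}\label{eq:p3}
\Psi_{j-1}(s^{j-1})\ge\Big(1+\frac1j\Big)\Psi_j(s^{j-1}).
\end{equation}

Set $\Phi_j:=A_j(f(x^j)-f(u))+\Psi_j(s^j)+\ip{s^j}{u-x^0}$, so that $\Phi_0=0$. From \eqref{eq:p1}--\eqref{eq:p3} and $\bbE_j[s^j]=s^{j-1}+a_jg$, we get
\[
\bbE_j[\Phi_j]-\Phi_{j-1}\le A_jf(y^j)-A_{j-1}f(x^{j-1})-a_jf(u)+a_j\ip{g}{u-z^j}-\frac{\Psi_j(s^{j-1})}{2j}.
\]
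The right side equals $-Q_j$, because $a_j(u-z^j)=a_j(u-y^j)+A_{j-1}(x^{j-1}-y^j)$. Hence $\bbE[\Phi_k]\le-\sum_{j\le k}\bbE[Q_j]$. Finally, Young's inequality in each block gives $\Psi_k(s^k)+\ip{s^k}{u-x^0}\ge-A_k\cE_k(u-x^0)$. Dividing by $A_k$ finishes the proof.
\end{proof}

For the rest of this section we take the H\"older case with $p_i=1/m$, and we use the dual pair of norms
\[
\nL{x}:=\Big(\sum_iL_i\|x_i\|^q\Big)^{1/q},\qquad\nD{g}:=\Big(\sum_iL_i^{1-\nu}\|g_i\|^\nu\Big)^{1/\nu}.
\]
The second is the norm in which \cite{MG} measures gradients under uniform sampling. Let $\hat x$ be the RBCD iterate whose index is drawn uniformly from $\{0,\dots,k-1\}$. Summing Lemma \ref{lem:descent} gives the estimate of \cite[Theorem 3.2]{MG},
\begin{equation}\label{eq:rbcd}
\bbE\big[\nD{\nabla f(\hat x)}^\nu\big]\le\nu\,m\Delta/k.
\end{equation}

We say that $f$ has \emph{lower curvature} $\rho\ge0$ if
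\[
D_f(u,y)\ge-\rho\nL{u-y}^q\quad\text{for all }u,y\in\bbR^d.
\]
Convexity is the case $\rho=0$. If $\nabla f$ is H\"older continuous with constant $L$, as \cite{MG} assumes, then $\rho=L/(q\min_iL_i)$ is always admissible.

To exploit a small $\rho$ we use accumulative regularization, due to Allen-Zhu \cite{AZ18} and Lan, Ouyang and Zhang \cite{LOZ} and extended in \cite{JL,Pelleriti}. Proximal reductions for nearly convex functions with $\gamma=1$ appear in \cite{CDHS,LOZ} and, for coordinate methods, in \cite{DL}. Those works add uniformly convex regularizers. We add $\nL{\cdot}^q$, which preserves block H\"older smoothness but may leave the subproblems non-convex. Set
\[
B:=\frac2q(3\nu)^q,\qquad\theta:=\frac{8^{-\nu}}4,\qquad M:=\frac{8B}{\gamma\theta^2},
\]
and let $H_*$ be the least power of two with $H_*^\kappa\ge64M$. These constants depend only on $\gamma$, and we have not tried to optimize them.

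\begin{algorithm}[H]
\caption{Regularization Sweep}\label{alg:sweep}
\KwData{$c^0\in\bbR^d$, a power of two $H\ge H_*$}
Set $F_0:=f/2$ and $S:=1+\log_2(H/H_*)$\;
\For{$\ell=1,\dots,S$}{
$H_\ell:=2^{1-\ell}H$, \ $\beta_\ell:=MH_\ell^{-\kappa}$, \ $F_\ell:=F_{\ell-1}+\beta_\ell\nL{\cdot-c^{\ell-1}}^q$\;
Obtain $c^\ell$ by $mH_\ell$ iterations of Algorithm \ref{alg:main} on $F_\ell$ from $c^{\ell-1}$, with $\omega_i(t)=L_it^\gamma$\;
}
Obtain $\hat x$ by running RBCD on $F_S$ from $c^S$ for a uniformly random number of steps in $\{0,\dots,m-1\}$\;
\end{algorithm}

A sweep uses at most $m(2H-H_*)+m\le2mH$ block gradients of $f$.

\begin{lemma}[Sweep]\label{lem:sweep}
Let $f$ be bounded below, satisfy \eqref{eq:holder}, and have lower curvature $\rho$ with $21\rho H^\kappa\le1$. Let $u^1$ be a global minimizer of $F_1$ and put $r:=\nL{u^1-c^0}$. Then
\[
\bbE\big[\nD{\nabla f(\hat x)}^\nu\big]\le C_\gamma H^{-\kappa\nu}r^q\qquad\text{and}\qquad f(c^0)-\bbE[f(c^1)]\ge\tfrac12MH^{-\kappa}r^q.
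\]
\end{lemma}

\noindent The proof is in Appendix \ref{app:sweep}. The theorem of this section follows by repeating sweeps.

\begin{theorem}[Convergence: General Objective Functions]\label{thm:general}
Let $f$ be bounded below, satisfy \eqref{eq:holder}, and have known lower curvature $\rho$. For every $k\ge1$, at most $k$ block gradients suffice to compute a point $\hat x$ with
\[
\Big(\bbE\big[\nD{\nabla f(\hat x)}^\nu\big]\Big)^{1/\nu}\le C_\gamma\Big(\frac{m\Delta}{k}\Big)^{1/\nu}\min\Big\{1,\ \sqrt{\frac mk}+\rho^{\frac1{1+3\gamma}}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\bar H:=\min\{k/(2m),(21\rho)^{-1/\kappa}\}$, where $0^{-1/\kappa}=\infty$. If $\bar H<H_*$, the minimum in the statement is at least $c_\gamma$, and \eqref{eq:rbcd} suffices.

Otherwise, let $H$ be the largest power of two not exceeding $\bar H$, and let $J:=\lfloor k/(2mH)\rfloor\ge k/(4mH)$. Perform $J$ sweeps, starting the first at $x^0$ and each later one at the point $c^1$ of its predecessor. Return the output of a uniformly chosen sweep. By Lemma \ref{lem:sweep}, each sweep satisfies, given its starting point,
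\[
\bbE\big[\nD{\nabla f(\hat x)}^\nu\big]\le C_\gamma H^{-\kappa(\nu-1)}\big(f(c^0)-\bbE[f(c^1)]\big).
\]
The expected decreases sum to at most $\Delta$. Since $\kappa(\nu-1)-1=\nu/2$, the returned point satisfies
\[
\bbE\big[\nD{\nabla f(\hat x)}^\nu\big]\le C_\gamma H^{-\kappa(\nu-1)}\frac\Delta J\le C_\gamma H^{-\nu/2}\,\frac{m\Delta}{k}.
\]
Take $\nu$-th roots and use $H\ge\max\{1,\bar H/2\}$.
\end{proof}

Up to its constant, this bound is never worse than \eqref{eq:rbcd}. In the range $m\le k\le m\rho^{-1/\kappa}$, it replaces the exponent $\gamma/(1+\gamma)$ by $(1+3\gamma)/(2+2\gamma)$. The next section shows that it is optimal for $\rho=0$. We do not prove that its dependence on $\rho>0$ is optimal.

\section{Convergence Analysis: Convex Objectives}\label{sec:convex}

We now prove the main theorem (Theorem \ref{thm:convex}) and compare it with its counterpart in \cite{MG}. After a corollary on gradient norms, we state a Hard Instance Lemma (Lemma \ref{lem:hard}) and use it to establish optimality (Theorem \ref{thm:lower}). Given radii $R_i\ge0$, write
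\[
T_i(H):=\frac{R_i}{\sqrt H}\;\omega_i\Big(\frac{R_i}{H^{3/2}}\Big).
\]
In the H\"older case, $T_i(H)=L_iR_i^qH^{-\kappa}$.

\begin{theorem}[Convergence: Convex Objective Functions]\label{thm:convex}
Let $f$ be convex and satisfy \eqref{eq:modulus}, and let $\{x^k\}$ be generated by Algorithm \ref{alg:main}. Then $\bbE[f(x^k)]-f(u)\le\cE_k(u-x^0)$ for all $u\in\bbR^d$ and $k\ge1$. In particular, if $R_i:=\|u_i-x_i^0\|$ and $k\ge1/\min_ip_i$, then
\begin{equation}\label{eq:main}
\bbE[f(x^k)]-f(u)\le18\nu^2\sum_{i=1}^mT_i(p_ik).
\end{equation}
In the H\"older case, for the same $k$,
\begin{equation}\label{eq:main-holder}
\bbE[f(x^k)]-f(u)\le\frac{2(3\nu)^{1+\gamma}}{1+\gamma}\sum_{i=1}^m\frac{L_iR_i^{1+\gamma}}{(p_ik)^{(1+3\gamma)/2}}.
\end{equation}
\end{theorem}

\begin{proof}
Convexity makes every $Q_j$ in Lemma \ref{lem:potential} nonnegative, which proves the first claim. If $p_ik\ge1$, the $i$-th term of \eqref{eq:E} is $2p_ik\,\phi_i(3\nu t)$ with $t=R_i(p_ik)^{-3/2}$. The estimate $\phi_i(3\nu t)\le3\nu t\,\omega_i(3\nu t)\le9\nu^2t\,\omega_i(t)$ gives \eqref{eq:main}. Substituting $\phi_i(t)=L_it^q/q$ gives \eqref{eq:main-holder}.
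\end{proof}

The theorem needs neither coercivity nor H\"older continuity of the full gradient. If block $i$ has its own exponent $\gamma_i\in[\gamma,1]$, its term in \eqref{eq:main} is $L_iR_i^{1+\gamma_i}(p_ik)^{-(1+3\gamma_i)/2}$. Thus a rough block does not slow the decay of the other terms.

For $p_i\propto L_i^\alpha$, the bound of \cite[Theorem 4.3]{MG} has order
\[
\max_{y,\,x^*}\ \sum_{i=1}^m\frac{L_i\|y_i-x_i^*\|^{1+\gamma}}{(p_ik)^\gamma},
\]
where $y$ ranges over the initial sublevel set and $x^*$ over the minimizers.\footnote{We measure the radius there in the dual norm that its proof calls for, whose weight exponent is $(1+\alpha-\nu)/(1-\nu)$.} Run Algorithm \ref{alg:main} with $p_i':=(p_i+1/m)/2$, and let $k\ge2m$. Then $(p_i'k)^{-\kappa}\le2^\kappa(p_ik)^{-\gamma}(m/k)^{q/2}$. So \eqref{eq:main-holder} gains a factor of order $(m/k)^{(1+\gamma)/2}$ for every $\alpha$, and it replaces the worst point of the sublevel set by $x^0$.

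Under uniform sampling, the gradient norm decays at the same rate.

\begin{corollary}[Gradient Norm: Convex Objective Functions]\label{cor:gradient}
Let $f$ be convex, satisfy \eqref{eq:holder}, and have a minimizer $x^*$. If $k\ge2mH_*$, at most $k$ block gradients suffice to compute a point $\hat x$ with
\[
\Big(\bbE\big[\nD{\nabla f(\hat x)}^\nu\big]\Big)^{1/\nu}\le C_\gamma\nL{x^0-x^*}^\gamma\,(m/k)^{\kappa}.
\]
\end{corollary}

\begin{proof}
Run one sweep from $x^0$, with $H$ the largest power of two not exceeding $k/(2m)$. The inequalities $F_1(u^1)\le F_1(x^*)$ and $f(u^1)\ge f(x^*)$ give $r\le\nL{x^0-x^*}$. Apply Lemma \ref{lem:sweep} with $\rho=0$.
\end{proof}

We turn to lower bounds. A \emph{$k$-query method} is a randomized procedure that requests at most $k$ block gradients $\nabla_if(x)$, at arbitrary points, and returns an arbitrary point $\hat x$. It may know all problem parameters, including the $R_i$, but it has no other access to $f$.

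\begin{lemma}[Hard Instances]\label{lem:hard}
There is a universal constant $c_0>0$ with the following property. Fix $\gamma$-moduli $\omega_i$, radii $R_i>0$ and positive integers $k,H_1,\dots,H_m$, and let the blocks have sufficiently large dimension. For every $k$-query method there is a convex function $f(x)=\sum_if_i(x_i)$ satisfying \eqref{eq:modulus} such that:
\begin{enumerate}
\item $f$ has a minimizer $x^*$ with $\|x_i^*-x_i^0\|\le R_i$, and $f_i(x_i^0)-\min f_i\le T_i(H_i)$, for all $i$;
\item with probability at least $3/4$, every block $i$ that is queried fewer than $H_i$ times satisfies
\[
f_i(\hat x_i)-\min f_i\ge c_0T_i(H_i)\qquad\text{and}\qquad\|\nabla_if(\hat x)\|\ge c_0T_i(H_i)/R_i.
\]
\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix \ref{app:hard}. It combines three known devices: smoothed maxima of linear functions \cite{GN15}, random hidden directions \cite{WS16}, and separable instances for coordinate methods \cite{LZ,HFY}.

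\begin{theorem}[Optimality]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix $\gamma$-moduli $\omega_i$, radii $R_i>0$, probabilities $p_i>0$ and an integer $k\ge1/\min_ip_i$, and let the blocks have sufficiently large dimension. For every $k$-query method there is a convex $f$ satisfying \eqref{eq:modulus}, with a minimizer obeying $\|x^*_i-x_i^0\|\le R_i$ for all $i$, such that the following hold.
\begin{enumerate}
\item If the method draws its blocks independently from $(p_i)$, then $\bbE[f(\hat x)]-f^*\ge c\sum_iT_i(p_ik)$.
\item If $T_i(p_ik)/p_i$ does not depend on $i$, the same bound holds however the method selects its blocks.
\item In the H\"older case with $p_i=1/m$ and $L_iR_i^q=R^q/m$, we have $\nL{x^0-x^*}\le R$ and $\Delta\le R^q(m/k)^\kappa$. Moreover, $\bbE[\nD{\nabla f(\hat x)}]\ge cR^\gamma(m/k)^\kappa$ however the method selects its blocks.
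\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:hard} with $H_i:=\lceil4p_ik\rceil\le5p_ik$. Since $T_i(H)$ is nonincreasing and $H^2T_i(H)$ is nondecreasing,
\[
T_i(p_ik)/25\le T_i(H_i)\le T_i(p_ik).
\]
Let $U$ be the random set of blocks $i$ queried fewer than $H_i$ times.

1. By Markov's inequality, $i\in U$ with probability at least $3/4$. So block $i$ contributes at least $c_0T_i(H_i)$ to the gap with probability at least $1/2$. All contributions are nonnegative, and we sum over $i$.

2. We always have $\sum_{i\notin U}4p_ik\le k$, so $\sum_{i\in U}p_i\ge3/4$. By hypothesis, $\sum_{i\in U}T_i(p_ik)\ge\frac34\sum_iT_i(p_ik)$, and the lemma applies.

3. The first two bounds follow from Lemma \ref{lem:hard}(1). As in part 2, $|U|\ge3m/4$. With probability at least $3/4$, every $i\in U$ satisfies $L_i^{1-\nu}\|\nabla_if(\hat x)\|^\nu\ge(c_0/25)^\nu(m/k)^{\kappa\nu}R^q/m$. Sum over $U$ and take $\nu$-th roots.
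\end{proof}

Part 1 shows that one run of Algorithm \ref{alg:main} is optimal for its sampling distribution, up to a factor depending on $\gamma$, for all radii simultaneously. In the H\"older case, the distribution that minimizes \eqref{eq:main-holder} is $p_i\propto(L_iR_i^q)^{1/(1+\kappa)}$. It satisfies the hypothesis of part 2, so no adaptive rule for choosing blocks does better. Part 3 shows that Corollary \ref{cor:gradient} is optimal. It also shows that Theorem \ref{thm:general} is optimal for $\rho=0$, because $\kappa/\nu+1/\nu+1/2=\kappa$.

Finally, we quantify the advantage over Euclidean guarantees. Let $L_i=L$ and $p_i=1/m$. By H\"older's inequality,
\[
L\Big(\frac mk\Big)^\kappa\sum_iR_i^q\le m^{\frac{1-\gamma}2}\,L\Big(\frac mk\Big)^\kappa\|x^0-x^*\|^q.
\]
Part 2 with equal radii shows that the right side is, up to constants, the best guarantee that any method can give in terms of $\|x^0-x^*\|$. Our guarantee is the left side. It is smaller by a factor of order $m^{(1-\gamma)/2}$ when $x^0-x^*$ is concentrated on a bounded number of blocks, and the method need not know which ones.

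\section{Convergence Analysis: Strongly Convex Objectives}\label{sec:strong}

In this last section we restart Algorithm \ref{alg:main} to obtain a faster rate (Theorem \ref{thm:strong}), and we show that its leading term is optimal (Corollary \ref{cor:strong-lower}). We take $\gamma<1$, since accelerated linear rates for $\gamma=1$ are known \cite{AQRY,NS17}. Besides convexity, we need only the growth condition
\begin{equation}\label{eq:growth}
f(x)-f^*\ge\frac12\sum_i\sigma_i\|x_i-x_i^*\|^2\quad\text{for all }x\in\bbR^d,
\end{equation}
where $\sigma_i>0$ and $x^*$ is the minimizer. The strong convexity assumed in \cite{MG} implies \eqref{eq:growth} with $\sigma_i=\sigma L_i^{1-\alpha}$.

Some care is needed with the smoothness hypothesis. Global strong convexity and \eqref{eq:holder} would force $\sigma_it\le L_it^\gamma$ for all $t>0$, which is impossible when $\gamma<1$. We therefore use the weaker assumption that \eqref{eq:modulus} holds with
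\begin{equation}\label{eq:mixed}
\omega_i(t)=L_it^\gamma+K_it,\qquad K_i\ge0.
\end{equation}
This covers any convex block H\"older smooth function plus a positive definite quadratic. Put
\[
\xi:=\frac{1+3\gamma}{1-\gamma},\qquad\Gamma:=\sum_{i=1}^m\Big(\frac{L_i^2}{\sigma_i^{1+\gamma}}\Big)^{\frac1{1-\gamma}}p_i^{-\xi}.
\]

\begin{theorem}[Convergence: Strongly Convex Objective Functions]\label{thm:strong}
Let $f$ be convex and satisfy \eqref{eq:modulus}, \eqref{eq:growth} and \eqref{eq:mixed}. Let $\zeta:=2^{-\xi-1}$, and let $N_0$ be a positive integer with $(p_iN_0)^2\ge\max\{1,72\nu^2K_i/(\zeta\sigma_i)\}$ for all $i$. Set $w^0:=x^0$, and obtain $w^j$ by running $N_j:=2^jN_0$ iterations of Algorithm \ref{alg:main} from $w^{j-1}$. If $w$ is the last of these points available after $k\ge1$ block gradients, then
\[
\bbE[f(w)]-f^*\le C_\gamma\Big[\frac{\Gamma}{k^{\xi}}+\Delta\Big(\frac{N_0}k\Big)^{\xi+1}\Big]=O\Big(k^{-\frac{1+3\gamma}{1-\gamma}}\Big).
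\]
\end{theorem}

\begin{proof}
Let $e_j:=\bbE[f(w^j)]-f^*$ and $R_i:=\|w_i^{j-1}-x_i^*\|$. By \eqref{eq:main},
\[
\bbE[f(w^j)\mid w^{j-1}]-f^*\le\sum_i\Big[\frac{18\nu^2L_iR_i^q}{(p_iN_j)^\kappa}+\frac{18\nu^2K_iR_i^2}{(p_iN_j)^2}\Big].
\]
The second term in brackets is at most $\zeta\sigma_iR_i^2/4$. For the first, we use
\[
aR^q\le bR^2+a^{\frac2{1-\gamma}}b^{-\frac q{1-\gamma}}\qquad(a,b>0,\ R\ge0),
\]
which follows by comparing $R^{1-\gamma}$ with $a/b$. Taking $b=\zeta\sigma_i/4$ and applying \eqref{eq:growth} yields $e_j\le\zeta e_{j-1}+C_\gamma\Gamma N_j^{-\xi}$. Equivalently,
\[
N_j^\xi e_j\le\tfrac12N_{j-1}^\xi e_{j-1}+C_\gamma\Gamma.
\]
Hence $e_j\le2C_\gamma\Gamma N_j^{-\xi}+\Delta(N_0/N_j)^{\xi+1}$ for all $j\ge0$. If $w=w^j$, then $k<N_1+\dots+N_{j+1}<4N_j$, and the claim follows.
\end{proof}

The exponent $\xi$ exceeds the exponent $2\gamma/(1-\gamma)$ of \cite[Theorem 5.1]{MG} by $(1+\gamma)/(1-\gamma)$. The $\sigma_i$ need not be known. If the doubling starts from length one, the theorem applies from the first stage that is long enough, with $\Delta$ replaced by the expected gap at that stage.

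\begin{corollary}[Optimality of the Leading Term]\label{cor:strong-lower}
Let $K_i\ge\sigma_i$ and $k\ge1/\min_ip_i$, and let the blocks have sufficiently large dimension. For every $k$-query method that draws its blocks independently from $(p_i)$, some strongly convex function satisfying \eqref{eq:modulus}, \eqref{eq:growth} and \eqref{eq:mixed} has expected gap at least $c_\gamma\Gamma k^{-\xi}$.
\end{corollary}

\begin{proof}
A method run on $\tilde f(x):=f(x)+\frac12\sum_i\sigma_i\|x_i-x_i^0\|^2$ is also a $k$-query method for $f$. Apply Lemma \ref{lem:hard} to it with the moduli $L_it^\gamma$, with $H_i=\lceil4p_ik\rceil$, and with $R_i^{1-\gamma}=c_0L_i(p_ik)^{-\kappa}/(25\sigma_i)$. The resulting $\tilde f$ is separable and satisfies all the hypotheses. As in the proof of Theorem \ref{thm:lower}(1), with probability at least $1/2$ its gap in block $i$ is at least
\[
\frac{c_0}{25}L_iR_i^q(p_ik)^{-\kappa}-\frac12\sigma_iR_i^2=\frac12\sigma_iR_i^2.
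\]
Summing over $i$ proves the claim.
\end{proof}

\appendix
\section{Technical Appendix}

\subsection{Proof of Lemma \ref{lem:expansion}}\label{app:expansion}

We drop the index $i$ and put $\chi:=\omega^{-1}$.

\medskip\noindent 1. Since $1/\gamma=\nu-1$, the definition of a $\gamma$-modulus gives $\chi(t)\le t\chi'(t)\le(\nu-1)\chi(t)$ for $t>0$. Therefore $c\chi(t)\le\chi(ct)\le c^{\nu-1}\chi(t)$ for $c\ge1$, and integration proves the claim.

\medskip\noindent 2. The same inequality gives $\phi^*(r)\ge\int_0^r(t/r)^{\nu-1}\chi(r)\,dt=r\chi(r)/\nu$. At $g\ne0$, the Jacobian of $G$ is symmetric and its eigenvalues lie in $\{\chi'(\|g\|),\chi(\|g\|)/\|g\|\}$. The ratio $\chi(t)/t$ is nondecreasing and $G$ is continuous at $0$. So on the ball of radius $r$ about the origin, $G$ is Lipschitz with constant
\[
\nu\chi(r)/r\le\nu^2\phi^*(r)/r^2.
\]
We may assume $h\ne0$. Let $r_0:=\max\{\|s\|,2\nu\sqrt\tau\|h\|\}$ and $r:=(1+1/\nu)r_0\ge\|s\|+\|h\|$. By part 1, $\phi^*(r)\le e\,\phi^*(r_0)$. Thus
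\[
\phi^*(\|s+h\|)-\phi^*(\|s\|)-\ip{G(s)}h\le\frac{\nu^2\|h\|^2}{2r^2}\phi^*(r)\le\frac e{8\tau}\phi^*(r_0)\le\frac{\phi^*(\|s\|)+\phi^*(2\nu\sqrt\tau\|h\|)}{2\tau}.
\]
This is the stated inequality.\qed

\subsection{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}

Write $V(x):=\nL{x}^q$. We first record three properties of $V$, then analyze one stage of a sweep, and finally combine the stages.

\begin{lemma}[Power Regularizer]\label{lem:power}
The function $V$ satisfies \eqref{eq:holder} with constants $8L_i$, and $\nD{\nabla V(x)}=q\nL{x}^\gamma$. For all $x,u$ and $t\in(0,1]$,
\begin{equation}\label{eq:power}
V(x-u)\le tV(u)+\frac4{\gamma t}\min\{D_V(x,u),D_V(u,x)\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla_iV(x)=qL_i\|x_i\|^{\gamma-1}x_i$, read as $0$ when $x_i=0$. This gives the norm identity. If $\|a\|\ge\|b\|>0$, then
\[
\big\|\|a\|^{\gamma-1}a-\|b\|^{\gamma-1}b\big\|\le\|a\|^{\gamma-1}\|a-b\|+\|b\|^\gamma-\|a\|^{\gamma-1}\|b\|\le2\|a\|^{\gamma-1}\|a-b\|\le4\|a-b\|^\gamma,
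\]
where the last step uses $\|a-b\|\le2\|a\|$. The case $b=0$ is immediate, so the smoothness claim holds.

We prove \eqref{eq:power} one block at a time. Let $\delta:=\|x_i-u_i\|$. If $\delta\le t\|u_i\|$, then $\delta^q\le t\|u_i\|^q$. Otherwise, the segment from $u_i$ to $x_i$ lies in the ball of radius $2\delta/t$. The function $\|\cdot\|^q$ is continuously differentiable, and its Hessian at $w\ne0$ is at least $\gamma\|w\|^{q-2}I$. So both of its Bregman distances between $u_i$ and $x_i$ are at least $\frac\gamma2(2\delta/t)^{q-2}\delta^2\ge\gamma t\delta^q/4$. Multiply by $L_i$ and sum over $i$.
\end{proof}

\begin{lemma}[One Stage]\label{lem:stage}
Let $H$ be a positive integer with $21\rho H^\kappa\le1$, and let $\beta:=MH^{-\kappa}$. Suppose that $F=F_-+\beta V(\cdot-c)$ satisfies \eqref{eq:holder}, that $F_-$ has lower curvature $\rho$, and that $u$ is a global minimizer of $F$. Let $x$ be the result of $mH$ iterations of Algorithm \ref{alg:main} on $F$ from $c$, with uniform sampling. Then
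\[
\bbE[F(x)]-F(u)\le2BH^{-\kappa}V(u-c)\le\tfrac18\beta V(u-c).
\]
Moreover, every random point $x'$ with $F(x')\le F(x)$ satisfies $\bbE[V(x'-u)]\le8^{-\nu}V(u-c)$.
\end{lemma}

\begin{proof}
Translate so that $c=0$. Here $\cE_j=\varepsilon_jV$, where
\[
\varepsilon_j:=B(m/j)^q\max\{1,j/m\}^{(1-\gamma)/2}
\]
decreases in $j$. Put $\varepsilon:=\varepsilon_{mH}=BH^{-\kappa}$. Since $\gamma B=2(3\nu)^q/\nu\ge6$, we have
\begin{equation}\label{eq:params}
\gamma\varepsilon\ge126\rho\qquad\text{and}\qquad\beta=\frac{8\varepsilon}{\gamma\theta^2}\ge\frac{88\rho}\gamma.
\end{equation}
The hypothesis on $F_-$ gives
\begin{equation}\label{eq:DF}
D_F(v,y)\ge\beta D_V(v,y)-\rho V(v-y)\quad\text{for all }v,y.
\end{equation}

We bound the terms $Q_j$ of Lemma \ref{lem:potential} from below, for $j\le mH$. The identity $\phi_i^*(\omega_i(t))=\gamma\phi_i(t)$ and the definition of $z^j$ give $\Psi_j(s^{j-1})=\gamma A_j\varepsilon_jV(z^j)$. Hence
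\[
\frac{\Psi_j(s^{j-1})}{2j}\ge\frac{\gamma\varepsilon}6a_jV(z^j)\ge21\rho\,a_jV(z^j).
\]
For $j\ge2$ we have $A_{j-1}(x^{j-1}-y^j)=a_j(y^j-z^j)$ and $a_j\le7A_{j-1}$, so
\[
A_{j-1}V(x^{j-1}-y^j)\le7a_jV(y^j-z^j)\le21a_j\big[V(y^j-u)+V(u)+V(z^j)\big].
\]
This also holds for $j=1$, where the left side vanishes. Combining these estimates with \eqref{eq:DF}, and then using \eqref{eq:power} with $t=1$, we find
\[
\frac{Q_j}{a_j}\ge\beta D_V(u,y^j)-22\rho V(y^j-u)-21\rho V(u)\ge\Big(\beta-\frac{88\rho}\gamma\Big)D_V(u,y^j)-43\rho V(u).
\]
By \eqref{eq:params} and Lemma \ref{lem:potential}, $\bbE[F(x)]-F(u)\le(\varepsilon+43\rho)V(u)\le2\varepsilon V(u)$. Also $2\varepsilon=\gamma\theta^2\beta/4\le\beta/8$.

Since $\nabla F(u)=0$, inequality \eqref{eq:DF} gives $\beta D_V(x',u)\le F(x)-F(u)+\rho V(x'-u)$. Apply \eqref{eq:power} with $t=\theta$, noting that $4/(\gamma\theta\beta)=\theta/(2\varepsilon)$ and $\theta\rho\le\varepsilon$. We obtain
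\[
V(x'-u)\le\theta V(u)+\frac\theta{2\varepsilon}\big(F(x)-F(u)\big)+\frac12V(x'-u).
\]
Rearranging and taking expectations gives $\bbE[V(x'-u)]\le4\theta V(u)=8^{-\nu}V(u)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sweep}]
Because $\kappa\ge1/2$, we have $\sum_\ell\beta_\ell\le4MH_*^{-\kappa}\le1/16$. By Lemma \ref{lem:power}, every $F_\ell$ satisfies \eqref{eq:holder} with the constants $L_i$. Every $F_\ell$ has lower curvature $\rho$, and for $\ell\ge1$ it is coercive and so has a global minimizer $u^\ell$. Thus Lemma \ref{lem:stage} applies to each stage, conditionally on the earlier ones.

Put $r_0:=r$, $r_\ell:=\nL{c^\ell-u^\ell}$ for $0<\ell<S$, and $r_S:=\nL{\hat x-u^S}$. For $\ell\ge2$, the inequalities $F_\ell(u^\ell)\le F_\ell(u^{\ell-1})$ and $F_{\ell-1}(u^{\ell-1})\le F_{\ell-1}(u^\ell)$ give
\[
\nL{u^\ell-c^{\ell-1}}\le r_{\ell-1}.
\]
For $\ell=1$ this holds by definition. RBCD is a descent method, so $F_S(\hat x)\le F_S(c^S)$. Lemma \ref{lem:stage} and induction now give
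\begin{equation}\label{eq:contract}
\big(\bbE[r_\ell^{\gamma\nu}]\big)^{1/\nu}=\big(\bbE[r_\ell^q]\big)^{1/\nu}\le8^{-\ell}r^\gamma\qquad(0\le\ell\le S).
\end{equation}

The triangle inequality along $c^{\ell-1},u^\ell,c^\ell,\dots,u^S,\hat x$ gives $\nL{\hat x-c^{\ell-1}}\le2\sum_{j=\ell-1}^Sr_j$. By Lemma \ref{lem:power} and the subadditivity of $t\mapsto t^\gamma$,
\begin{equation}\label{eq:split}
\tfrac12\nD{\nabla f(\hat x)}\le\nD{\nabla F_S(\hat x)}+4\sum_{\ell=1}^S\beta_\ell\sum_{j=\ell-1}^Sr_j^\gamma.
\end{equation}
We bound both terms in the $L^\nu$ norm of the probability space. Since $\beta_\ell\le4^{\ell-1}\beta_1$, Minkowski's inequality and \eqref{eq:contract} bound the second by $10\beta_1r^\gamma=10MH^{-\kappa}r^\gamma$. For the first, \eqref{eq:rbcd} with $k=m$ and Lemma \ref{lem:stage} give
\[
\bbE\big[\nD{\nabla F_S(\hat x)}^\nu\big]\le\nu\,\bbE[F_S(c^S)-F_S(u^S)]\le\nu\,\bbE[r_{S-1}^q].
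\]
Its $L^\nu$ norm is therefore at most $2\cdot8^{1-S}r^\gamma\le2(H_*/H)^\kappa r^\gamma$. Inserting both bounds in \eqref{eq:split} proves the first claim.

For the second claim, Lemma \ref{lem:stage} and $F_1(u^1)\le F_1(c^0)=f(c^0)/2$ give
\[
\tfrac12\bbE[f(c^1)]+\beta_1\bbE[V(c^1-c^0)]\le\tfrac12f(c^0)+\tfrac18\beta_1r^q.
\]
Also $r^q\le2V(c^1-c^0)+2V(c^1-u^1)$, so $\bbE[V(c^1-c^0)]\ge(\frac12-8^{-\nu})r^q\ge\frac38r^q$. Hence $f(c^0)-\bbE[f(c^1)]\ge\beta_1r^q/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hard}}\label{app:hard}

Translate so that $x^0=0$.

\medskip\noindent\emph{One block.} Given $H\ge1$, set $\delta:=H^{-3/2}/8$ and $\mu:=\delta/4$, and let $0<\eta\le\delta/20$. For unit vectors $v^1,\dots,v^H$ and $1\le l\le H$, define
\[
h^l(x):=\max\Big\{\|x\|-2,\ \max_{j\le l}\big(\ip{v^j}x-j\delta\big)\Big\},\qquad\tilde h^l(x):=\min_w\Big\{h^l(w)+\frac{\|w-x\|^2}{2\mu}\Big\}.
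\]
Write $h:=h^H$ and $\tilde h:=\tilde h^H$. Each $h^l$ is convex, coercive and $1$-Lipschitz. We use the following standard properties of its Moreau envelope $\tilde h^l$. It is convex, lies between $h^l-\mu/2$ and $h^l$, and has the same minimizers and minimum value as $h^l$. The minimizing $w$ satisfies $\|w-x\|\le\mu$, and $\nabla\tilde h^l(x)=(x-w)/\mu$ is $(1/\mu)$-Lipschitz.

Say that $x$ \emph{misses} $v$ if $|\ip vx|\le\eta\|x\|$. We need three facts.

\smallskip\noindent(a) \emph{If $x$ misses $v^l,\dots,v^H$, then $\nabla\tilde h(x)=\nabla\tilde h^l(x)$.} Let $\|w-x\|\le\mu$ and $j>l$. If $\|x\|\le5$, then $10\eta+2\mu\le\delta$ gives
\[
\ip{v^j}w-j\delta\le5\eta+\mu-(l+1)\delta\le-5\eta-\mu-l\delta\le\ip{v^l}w-l\delta.
\]
If $\|x\|>5$, then $\ip{v^j}w\le\eta\|x\|+\mu\le\|w\|-2$. So $h=h^l$ on the ball of radius $\mu$ about $x$. Since $h\ge h^l$ everywhere, the two envelopes have the same minimizing $w$.

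\smallskip\noindent(b) \emph{If the $v^j$ miss one another, then every minimizer of $\tilde h$ has norm at most $2$, and}
\[
-3H^{-1/2}\le\min\tilde h\le-\tfrac12H^{-1/2}.
\]
The point $\bar x:=-H^{-1/2}\sum_jv^j$ satisfies $\|\bar x\|^2\le1+H\eta\le2$ and $\ip{v^j}{\bar x}\le-H^{-1/2}(1-H\eta)$. Thus $h(\bar x)\le-\frac12H^{-1/2}$. In particular, $\|w\|\le2$ for every minimizer $w$. Averaging the affine pieces at $w$ gives $h(w)\ge-2\sqrt2H^{-1/2}-H\delta\ge-3H^{-1/2}$.

\smallskip\noindent(c) \emph{If in addition $x$ misses $v^H$, then $\tilde h(x)-\min\tilde h\ge\frac14H^{-1/2}$ and $\|\nabla\tilde h(x)\|\ge\frac1{28}H^{-1/2}$.} For $\|x\|\le5$ we have $\tilde h(x)\ge-5\eta-H\delta-\mu/2\ge-\frac14H^{-1/2}$. For $\|x\|>5$ we have $\tilde h(x)\ge\|x\|-3$. Both claims follow from (b) and the convexity bound $\tilde h(x)-\min\tilde h\le(\|x\|+2)\|\nabla\tilde h(x)\|$.

\medskip\noindent\emph{The objective.} Carry out this construction in block $i$ with $H=H_i$, obtaining $\delta_i$, $\mu_i$ and $\tilde h_i$. Use the common value $\eta:=\min_i\delta_i/20$, and draw all vectors $v_i^j$ independently and uniformly from the unit spheres of their blocks. With $r_i:=R_i/2$, define
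\[
f_i(x_i):=\tfrac12r_i\,\omega_i(\mu_ir_i)\,\tilde h_i(x_i/r_i).
\]
At two points a distance $t$ apart, the gradients of $f_i$ differ by at most
\[
\tfrac12\omega_i(\mu_ir_i)\min\{2,t/(\mu_ir_i)\}\le\omega_i(t),
\]
so \eqref{eq:modulus} holds. Since $\mu_ir_i=R_iH_i^{-3/2}/64$, we also have
\[
\tfrac1{64}\,\omega_i(R_iH_i^{-3/2})\le\omega_i(\mu_ir_i)\le\omega_i(R_iH_i^{-3/2}).
\]
Suppose that the vectors of each block miss one another. Then (b) and $\tilde h_i(0)\le0$ give part 1 of the lemma. Fact (c) gives the two inequalities of part 2, with a universal $c_0$, whenever $\hat x_i$ misses $v_i^{H_i}$.

\medskip\noindent\emph{The hidden directions.} Consider an auxiliary run of the method, with the same random seed, in which the $l$-th query to block $i$ is answered using $\tilde h_i^{\min\{l,H_i\}}$ in place of $\tilde h_i$. For $l\le H_i$, let $X_i^l$ be the $i$-th block of the point of that query, or $0$ if there is no such query. Let $Y_i$ be the $i$-th block of the output if block $i$ is queried fewer than $H_i$ times, and $0$ otherwise.

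The vector $X_i^l$ is determined by the seed, the vectors of the other blocks, and $v_i^1,\dots,v_i^{l-1}$. So it is independent of $v_i^j$ for $j\ge l$. Likewise, $Y_i$ is independent of $v_i^{H_i}$. Let $\mathcal G$ be the event that, in every block $i$,
\begin{itemize}
\item the vectors $v_i^j$ miss one another,
\item $X_i^l$ misses $v_i^j$ whenever $l\le j\le H_i$, and
\item $Y_i$ misses $v_i^{H_i}$.
\end{itemize}
In a block of dimension $n$, Chebyshev's inequality shows that a vector fails to miss an independent uniform unit vector with probability at most $1/(n\eta^2)$. The number of conditions defining $\mathcal G$ does not depend on the dimensions. Hence $\mathbb P(\mathcal G)\ge3/4$ when all blocks are large enough.

By Fubini's theorem, we can fix the vectors $v_i^j$ so that $\mathcal G$ has probability at least $3/4$ over the seed. These vectors necessarily miss one another within each block. On $\mathcal G$, fact (a) shows that every auxiliary answer is a true block gradient of $f$. So the auxiliary run coincides with the true run, and $\hat x_i$ misses $v_i^{H_i}$ in every block queried fewer than $H_i$ times. This proves part 2.\qed

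\end{document}
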